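# Length of the Huber Penalty Path for Strongly Convex Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly convex problem whose linear inequality constraints are replaced by one-sided Huber penalties with slope $\gamma_k=k^g$ and width $\delta_k=k^{-d}$. We ask how far the penalized minimizers travel in total. For projection onto a polyhedron at distance at most one, with condition number at most $R$, the worst-case length is asymptotic to $\sqrt{\frac12\ln R}$ if $d>g$ and to $\sqrt{\frac34\ln R}$ if $d=g$. It has order $R^{(g-d)/(2d)}$ if $d<g$. The upper bounds extend to all differentiable strongly convex objectives. For $d>g$ and unrestricted conditioning, the worst-case length with $n\ge5$ variables and $m\ge2n$ constraints is $(m/n)^{\Theta(n)}$. The mean trajectory of the incremental gradient method inherits this lower bound.

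## I. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } \langle a_i,x\rangle-b_i\le0,\quad i=1,\dots,m, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex. Nedić and Tatarenko [1] solve (1) by processing one constraint per iteration. They use the Huber penalties of [2], with a slope $\gamma_k=k^g$ and a smoothing width $\delta_k=k^{-d}$ such that $\gamma_k\delta_k$ is nonincreasing. Their method thus pursues a moving target, the minimizer $x_k^*$ of the $k$th penalized problem. Its motion is controlled by the estimate [1, Lemma 3]

$$\mu\|x_{k+1}^*-x_k^*\|\le \gamma_{k+1}-\gamma_k+\gamma_k\frac{\delta_k-\delta_{k+1}}{2\delta_k}.$$

The right side has order $k^{g-1}$ and is not summable. Our interest is in the true size of the total motion

$$\mathcal L=\sum_{k\ge1}\|x_{k+1}^*-x_k^*\|.$$

Later work has improved the convergence rate of the method [3] and has bounded the distance from penalized minimizers to the solution, for Huber penalties [3] and for softplus penalties [4]. Length has been studied for one-parameter curves. Torralba [5] and Bolte and Pauwels [6] constructed convex functions on the plane whose Tikhonov paths zigzag with infinite length. Shehu [7, Lemma 2.2] bounds a weighted sum of squared increments of a Tikhonov path. For gradient flow on quadratics, the worst-case length grows as the square root of the logarithm of the condition number [8].

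For polyhedral problems, exponential lower bounds are known for the number of pieces of support vector machine and Lasso paths [9], [10], and for the total curvature of the central path [11]. These results count turns, and a path with many turns can still be short.

Here two parameters vary together, and the smoothing itself moves the minimizers. Using the joint convexity of the Huber loss in its argument and its width, we determine the worst-case length for every pair $g,d>0$. The monotonicity condition of [1] turns out to be exactly the boundary between square-root-logarithmic and polynomial dependence on the conditioning. On the boundary, the sharp leading constant jumps. For $d>g$, we also determine the worst-case length in terms of $n$ and $m$ alone, up to a constant factor in the exponent. To our knowledge, the length of this path has not been studied before.

## II. Problem formulation and the penalty path

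We assume that (1) is feasible, $f$ is differentiable, and $\|a_i\|=1$ for all $i$. In the examples, each constraint is understood to be divided by the norm of its normal. We denote the solution by $x^*$ and set

$$f^*=f(x^*),\qquad \Delta=f^*-\min_{\mathbb R^n}f.$$

The one-sided Huber loss of [1] equals $0$ for $s<-\delta$, equals $(s+\delta)^2/(4\delta)$ for $|s|\le\delta$, and equals $s$ for $s>\delta$. Equivalently,

$$p_\delta(s)=\max_{0\le u\le1}\{us+\delta u(1-u)\}. \tag{2}$$

Hence $p_\delta(s)$ is jointly convex and positively homogeneous in $(s,\delta)$, and $p_0(s)=s_+=\max\{s,0\}$. For $\delta>0$ it is differentiable, with $0\le\partial_\delta p_\delta\le\frac14$. Define

$$H_\delta(x)=\frac1m\sum_{i=1}^m p_\delta(\langle a_i,x\rangle-b_i),\qquad F_{\gamma,\delta}=f+\gamma H_\delta,$$

so that $0\le H_\delta-H_0\le\delta/4$. For fixed $g,d>0$, let

$$\gamma_k=k^g,\quad \delta_k=k^{-d},\quad \varepsilon_k=\gamma_k\delta_k,\quad F_k=F_{\gamma_k,\delta_k},\quad x_k^*=\arg\min F_k.$$

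We write $\mathcal L[K,K']=\sum_{K\le k<K'}\|x_{k+1}^*-x_k^*\|$. The letter $C$ denotes constants that depend only on $g$ and $d$.

We use two measures of conditioning. The *exact penalty threshold* $\Gamma$ is the least $\gamma\ge1$ such that $f+\gamma H_0\ge f^*$ on $\mathbb R^n$. If $\lambda$ is a Lagrange multiplier vector for (1), then $\Gamma\le\max\{1,m\|\lambda\|_\infty\}<\infty$.

When the feasible set has an interior point, let $\omega$ be the largest number in $(0,1]$ for which some $\bar x$ satisfies

$$f(\bar x)\le f^*+1,\qquad \langle a_i,\bar x\rangle-b_i\le-\omega\quad\text{for all }i.$$

The *condition number* is $\chi=m/\omega$, with $\chi=\infty$ if there is no interior point. Since $f^*\le f(\bar x)-\omega\|\lambda\|_1$, we have $\Gamma\le\chi$.

Evaluating $F_{\gamma,\delta}$ at $x^*$, and at the point $x^*+(\delta/\omega)(\bar x-x^*)$ where the penalty vanishes, gives

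$$\min F_{\gamma,\delta}\le f^*+\frac{\gamma\delta}4,\qquad\text{and}\qquad \min F_{\gamma,\delta}\le f^*+\frac\delta\omega\ \text{ if }\delta\le\omega. \tag{3}$$

## III. Path length under time-varying parameters

We begin with a one-step estimate whose right side can be summed. For quadratic $f$ and constant $\delta$, it reduces to the Tikhonov inequality in [7]. Let

$$w_k=\partial_\delta H_\delta(x_k^*)\big|_{\delta=\delta_k}\in[0,\tfrac14],\qquad \tau_k=\frac{\gamma_{k+1}-\gamma_k}{\gamma_{k+1}+\gamma_k},\qquad c_k=\frac{\delta_k-\delta_{k+1}}{\gamma_k^{-1}-\gamma_{k+1}^{-1}}.$$

**Lemma 1.** *For all $k\ge1$,*

$$\frac{\mu}{2\tau_k}\|x_{k+1}^*-x_k^*\|^2\le f(x_{k+1}^*)-f(x_k^*)+c_k(w_k-w_{k+1}).$$

*Proof.* Put $h=x_{k+1}^*-x_k^*$ and $A=f(x_{k+1}^*)-f(x_k^*)$. By optimality of $x_k^*$, the gradient of the convex function $(x,\delta)\mapsto H_\delta(x)$ at $(x_k^*,\delta_k)$ is $(-\nabla f(x_k^*)/\gamma_k,\ w_k)$. Monotonicity of this gradient yields

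$$\frac{\langle\nabla f(x_{k+1}^*),h\rangle}{\gamma_{k+1}}-\frac{\langle\nabla f(x_k^*),h\rangle}{\gamma_k}\le(w_k-w_{k+1})(\delta_k-\delta_{k+1}).$$

By strong convexity, the first inner product is at least $A+\frac\mu2\|h\|^2$ and the second is at most $A-\frac\mu2\|h\|^2$. Substitute these bounds and divide by $\gamma_k^{-1}-\gamma_{k+1}^{-1}$. ∎

**Corollary 1.** *For $1\le K\le K'<\infty$,*

$$\mu\,\mathcal L[K,K']^2\le\Big(f(x_{K'}^*)-f(x_K^*)+\frac dg\max\{\varepsilon_K,\varepsilon_{K'}\}\max_{K\le k\le K'}w_k\Big)\ln\frac{\gamma_{K'}}{\gamma_K}.$$

*Proof.* We may assume $K<K'$. The number $c_k$ is the slope of the chord of $y\mapsto y^{d/g}$ over $[\gamma_{k+1}^{-1},\gamma_k^{-1}]$. It therefore lies between $\frac dg\varepsilon_k$ and $\frac dg\varepsilon_{k+1}$, and it is monotone in $k$. Summation by parts gives

$$\sum_{K\le k<K'}c_k(w_k-w_{k+1})\le c_Kw_K+\sum_{K<k<K'}(c_k-c_{k-1})w_k\le\max_{K\le k<K'} c_k\,\max_{K\le k<K'} w_k.$$

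Also, $\tau_k=\tanh\big(\frac12\ln(\gamma_{k+1}/\gamma_k)\big)\le\frac12\ln(\gamma_{k+1}/\gamma_k)$. The claim follows by summing Lemma 1 and applying the Cauchy–Schwarz inequality with weights $\tau_k$. ∎

The next lemma shows that the late part of the path is uniformly short.

**Lemma 2.** *Suppose that $\gamma_K\ge2\Gamma$, and that $d>g$ or $2\delta_K\le\omega$. Then $\mathcal L[K,\infty]\le C/\sqrt\mu$ and $x_k^*\to x^*$.*

*Proof.* For $k\ge K$, let $\eta_k=\min F_{\gamma_k,2\delta_k}-f^*$. The convex function $(x,\delta)\mapsto F_{\gamma_k,\delta}(x)$ has gradient $(0,\gamma_kw_k)$ at $(x_k^*,\delta_k)$. This fact and the definition of $\Gamma$ give, respectively,

$$F_k(x_k^*)+\varepsilon_kw_k\le f^*+\eta_k,\qquad f(x_k^*)+\tfrac12\gamma_kH_{\delta_k}(x_k^*)\ge f^*.$$

Consequently,

$$|f(x_k^*)-f^*|\le\eta_k,\qquad \varepsilon_kw_k\le\eta_k,\qquad \gamma_kH_0(x_k^*)\le2\eta_k. \tag{4}$$

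By (3), $\eta_k\le(K/k)^\nu$, with $\nu=d-g$ under the first assumption and $\nu=d$ under the second. On each block $[2^jK,2^{j+1}K]$, the numbers $\varepsilon_k$ vary by a bounded factor. Corollary 1 and (4) thus bound the length of this block by $C2^{-j\nu/2}/\sqrt\mu$, and we sum over $j\ge0$. By (4), the limit of the path is feasible and optimal. ∎

We can now bound the whole path.

**Proposition 1.** *The following estimates hold.*

*(a) If $d>g$, then $\sqrt\mu\,\mathcal L\le\sqrt{\Delta\ln\Gamma}+C\sqrt{(1+\Delta)\ln(2+\ln\Gamma)}$.*

*(b) If $d=g$, then $\sqrt\mu\,\mathcal L\le\sqrt{(\Delta+\frac14)\ln\chi}+C\sqrt{1+\Delta}$.*

*(c) If $d<g$, then $\sqrt\mu\,\mathcal L\le C\sqrt{1+\Delta}\;\chi^{(g-d)/(2d)}$.*

*Proof.* In (b) and (c) we may assume $\chi<\infty$. In each case we choose an index $K$ to which Lemma 2 applies, and bound $\mathcal L[1,K]$ by Corollary 1 and (3).

(a) Let $K_0=\lceil(1+\ln\Gamma)^{1/(d-g)}\rceil$, and let $K\ge K_0$ be the least index with $\gamma_K\ge2\Gamma$. Then

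$$\mu\mathcal L[1,K_0]^2\le C(1+\Delta)\ln(2+\ln\Gamma),$$

$$\mu\mathcal L[K_0,K]^2\le(\Delta+C\varepsilon_{K_0})(\ln\Gamma+C)\le\Delta\ln\Gamma+C(1+\Delta).$$

(b) Let $K$ be the least index with $\gamma_K\ge2\chi(1+\ln\chi)$. Since $\delta_K=1/\gamma_K$, the second bound in (3) gives

$$\mu\mathcal L[1,K]^2\le\Big(\Delta+\frac14+\frac1{1+\ln\chi}\Big)\ln\gamma_K.$$

It remains to note that $\sqrt{\ln\gamma_K}\le\sqrt{\ln\chi}+C$.

(c) Let $K$ be the least power of two with $K^d\ge2\chi$. We have

$$\mu\mathcal L[2^j,2^{j+1}]^2\le C(\Delta+\varepsilon_{2^{j+1}})\le C(1+\Delta)2^{j(g-d)}.$$

Summing the square roots over $2^j<K$ proves the claim. ∎

For $d>g$, the conditioning of the constraints can be replaced by the size of the problem. Call a nonempty set of points on which all the residuals $\langle a_i,x\rangle-b_i$ have prescribed signs in $\{-,0,+\}$ a *face*. The number of faces is at most

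$$\mathcal N=\sum_{i=0}^n2^i\binom mi.$$

This follows by induction, since a new hyperplane adds at most twice as many faces as the preceding hyperplanes induce on it.

**Proposition 2.** *Let $d>g$, let $\nabla f$ be $L_f$-Lipschitz, and put $\kappa=L_f/\mu$. Then*

$$\sqrt\mu\,\mathcal L\le C\Big(1+\sqrt{\Delta\,\mathcal N\ln(2\kappa\mathcal N)}\Big).$$

*Proof.* Let $y(\sigma)$ minimize $f+\sigma H_0$, and put $\phi(\sigma)=f(y(\sigma))$. Comparing the optimality inequalities for two values of $\sigma$ shows that $y$ is $(1/\mu)$-Lipschitz and that $\phi$ is nondecreasing. Moreover, $\min f\le\phi\le f^*$.

Put $A=f(x_k^*)-\phi(\sigma)$ and $B=H_0(x_k^*)-H_0(y(\sigma))$. Optimality gives $A+\gamma_kB\le\varepsilon_k/4$ and $A+\sigma B\ge0$. Taking $\sigma=\gamma_k/2$ and $\sigma=2\gamma_k$, we obtain

$$\phi(\gamma_k/2)-\varepsilon_k/4\le f(x_k^*)\le\phi(2\gamma_k)+\varepsilon_k/2.$$

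Let $D_j$ be the increase of $\phi$ over $I_j=[2^{gj-1},2^{g(j+1)+1}]$. These intervals have bounded overlap. Applying Corollary 1 to the blocks $[2^j,2^{j+1}]$, we get

$$\sqrt\mu\,\mathcal L\le C\Big(1+\sum_{j\ge0}\sqrt{D_j}\Big),\qquad \sum_{j\ge0}D_j\le C\Delta. \tag{5}$$

In particular, we may assume $\Delta>0$.

Each face $S$ is relatively open, and $H_0$ is affine on it. Let $\psi_S$ be the gradient of this restriction. If $y(\sigma)\in S$, the component of $\nabla f(y(\sigma))$ parallel to $S$ equals $-\sigma\psi_S$. Hence $\sigma\|\psi_S\|\le\sqrt{2L_f\Delta}$. If also $y(\sigma')\in S$ with $\sigma'>\sigma$, strong convexity gives $\|y(\sigma')-y(\sigma)\|\le\sigma'\|\psi_S\|/\mu$. Therefore

$$\phi(\sigma')-\phi(\sigma)\le\langle\nabla f(y(\sigma')),y(\sigma')-y(\sigma)\rangle\le\sigma'^2\|\psi_S\|^2/\mu.$$

Put $\rho_{jS}=2^{gj-1}\|\psi_S\|/\sqrt{2L_f\Delta}$. A face visited during $I_j$ has $\rho_{jS}\le1$, and the corresponding values of $\phi$ form a set of diameter at most $C\kappa\Delta\rho_{jS}^2$. These sets cover the interval $\phi(I_j)$, so

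$$\sqrt{D_j}\le C\sqrt{\kappa\Delta}\sum_{S:\,\rho_{jS}\le1}\rho_{jS}. \tag{6}$$

For each $S$, the sequence $\rho_{jS}$ is geometric in $j$. Thus at most $C\mathcal N\ln(2\kappa\mathcal N)$ indices $j$ satisfy $(\kappa\mathcal N)^{-1/2}<\rho_{jS}\le1$ for some $S$. By (5) and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{\Delta\mathcal N\ln(2\kappa\mathcal N)}$ to $\sum\sqrt{D_j}$. By (6), the other indices contribute at most $C\sqrt{\kappa\Delta}\,\mathcal N(\kappa\mathcal N)^{-1/2}=C\sqrt{\Delta\mathcal N}$. ∎

## IV. Sharp dependence on the condition number

By a *projection problem* we mean problem (1) with $f(x)=\frac12\|x\|^2$ and $\|x^*\|\le1$. For such problems, $\mu=1$ and $\Delta\le\frac12$. The next result shows that all three parts of Proposition 1 are sharp within this class. Its second construction is a quantitative version of the zigzag idea in [5], [6], with an additional variable that turns the smoothing into motion.

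**Proposition 3.** *Let $\mathcal L^*(R)$ be the supremum of $\mathcal L$ over projection problems with $\chi\le R$. As $R\to\infty$,*

$$\mathcal L^*(R)=\begin{cases}(1+o(1))\sqrt{\frac12\ln R}&\text{if }d>g,\\[3pt] (1+o(1))\sqrt{\frac34\ln R}&\text{if }d=g,\\[3pt] \Theta\big(R^{(g-d)/(2d)}\big)&\text{if }d<g.\end{cases}$$

*Five variables suffice for the lower bounds.*

*Proof.* The upper bounds follow from Proposition 1 and $\Gamma\le\chi$.

For $d<g$, let $K=\lfloor(R/4)^{1/d}\rfloor$ and $\theta=\sqrt{\delta_K/\gamma_K}$. On $(r,v)\in\mathbb R^2$, impose

$$-\theta r\pm\sqrt{1-\theta^2}\,v\le\delta_K/2.$$

Then $x^*=0$ and $\chi\le4/\delta_K\le R$. At the point $(\sqrt{\varepsilon_K}/6,0)$, both residuals equal $-2\delta_K/3$ and $\nabla F_K$ vanishes. This point is therefore $x_K^*$. Since $x_k^*\to0$, we get $\mathcal L\ge\sqrt{\varepsilon_K}/6$, as required.

Now let $d\ge g$, and put $\varepsilon=\lim\varepsilon_k\in\{0,1\}$. Fix $\rho\in(0,\frac12)$ and let $N\to\infty$. The asymptotic estimates below are uniform in $j\in\{0,\dots,N\}$.

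*Step 1: a zigzag with supporting affine functions.* Define

$$r_j=\sqrt{\rho+(1-2\rho)j/N},\quad \sigma_j=e^{\sqrt N+\rho j},\quad \pi_j=\frac{r_j}{\sigma_j},\quad u_j=\frac{1-r_j}2,\quad y_j=\varepsilon\pi_j,$$

$$z_j=\Big(r_j,\frac{(-1)^jh}2\Big),\qquad h^2=\Big(1+\frac\varepsilon2\Big)\frac{(1-2\rho)^2(1-e^{-\rho})}{2N}.$$

For large $N$, the sequence $\pi_j$ decreases. For adjacent indices $j,j'$, we have

$$|r_{j'}-r_j|=(1+o(1))\frac{1-2\rho}{2Nr_j},\qquad \sigma_j|\pi_{j'}-\pi_j|\ge(1-o(1))\,r_j(1-e^{-\rho}).$$

Hence, for large $N$,

$$\Big(1+\frac\varepsilon2\Big)|r_{j'}-r_j|\,|\pi_{j'}-\pi_j|\ge\frac{h^2}{\sigma_j}. \tag{7}$$

Put $P_j=(r_j,y_j)$ and $S_j=(-\pi_j,u_j)$, and define

$$G_N=0,\qquad G_{j+1}-G_j=\tfrac12\langle S_j+S_{j+1},P_{j+1}-P_j\rangle.$$

Summing these increments gives $0\le G_j\le2/\sigma_j$. We claim that the affine functions

$$A_j(z,y)=G_j-\frac{\langle z_j,z-z_j\rangle}{\sigma_j}+u_j(y-y_j)$$

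satisfy

$$A_j(z_i,y_i)\le G_i\qquad\text{for all }i,j. \tag{8}$$

For $i\ne j$, write $G_i-G_j-\langle S_j,P_i-P_j\rangle$ as the sum of the terms

$$\big\langle\tfrac12(S_l+S_{l'})-S_j,\ P_{l'}-P_l\big\rangle$$

over the unit steps $l\to l'$ leading from $j$ to $i$. In each coordinate, $S_l$ and $P_l$ are monotone in the same direction, so every term is nonnegative. The first term is half the left side of (7), so it is at least $h^2/(2\sigma_j)$. The second coordinate of $z$ contributes at most $h^2/(2\sigma_j)$ to $A_j(z_i,y_i)$. This proves (8).

*Step 2: the constraints.* Let $m=2N^3+2N+3$. Write $x=(z,\xi,t,\zeta)\in\mathbb R^5$ and $y=\xi/m$. Impose:

- the two constraints $-y\pm\sqrt{1-m^{-2}}\,\zeta\le0$, each $N^3$ times;
- the constraint $t\le0$, once;
- the constraints $mA_j(z,y)-t\le0$ for $j=0,\dots,N$, each twice.

For large $N$, the normals in the last group have norm at most $2$.

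By (8) and $u_j\ge0$, the point $(z_N,0,0,0)$ is feasible. Its norm is at most one for large $N$. The point with $z=z_N+(\frac13,0)$, $y=-t=\pi_N/9$ and $\zeta=0$ has $f\le1$, and all its normalized residuals are at most $-\pi_N/18$. We thus have a projection problem with

$$\chi\le18m/\pi_N=e^{(1+o(1))\rho N}. \tag{9}$$

*Step 3: the minimizers follow the zigzag.* Convexity of $p_\delta$ and the inequality $t_++(mA_j-t)_+\ge m(A_j)_+$ give

$$H_\delta(x)\ge\frac{2N^3}m\big[p_\delta(-y)+(A_j(z,y))_+\big].$$

Let $k=k_j$ be the least index with $2N^3\gamma_k/m\ge\sigma_j$. Since $k\ge e^{\sqrt N/g}$, we have

$$\gamma_k/\sigma_j=1+O(N^{-2}),\qquad \sigma_j\delta_k=\varepsilon+O(N^{-2}).$$

Put $V_j=\frac12\|z_j\|^2+\varepsilon u_j^2+\sigma_jG_j$. Using (2) with $u=u_j$ and the identity $1-u_j-r_j=u_j$, we obtain for every $x$

$$\begin{aligned}F_k(x)&\ge\tfrac12\|z\|^2+\sigma_j\big[-u_jy+\delta_ku_j(1-u_j)+A_j(z,y)\big]\\&=V_j+\tfrac12\|z-z_j\|^2+O(N^{-2}).\end{aligned}$$

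On the other hand, by (8), the point $\hat x=(z_j,my_j,mG_j,0)$ satisfies

$$H_{\delta_k}(\hat x)\le p_{\delta_k}(-y_j)+G_j+\frac{(2N+3)\delta_k}{4m}.$$

By homogeneity, $\sigma_jp_{\delta_k}(-y_j)=p_{\sigma_j\delta_k}(-\varepsilon r_j)=\varepsilon u_j^2+O(N^{-2})$. The coordinates $my_j$ and $mG_j$ are $O(me^{-\sqrt N})$. Therefore $F_k(\hat x)\le V_j+O(N^{-2})$.

Comparing the two bounds shows that the $z$-component of $x_{k_j}^*$ is within $O(1/N)=o(h)$ of $z_j$. The indices $k_j$ are nondecreasing, so

$$\mathcal L^2\ge(1-o(1))N^2h^2=(1-o(1))\Big(\frac12+\frac\varepsilon4\Big)(1-2\rho)^2\,\frac{1-e^{-\rho}}\rho\cdot\rho N.$$

Given $R$, take the largest $N$ for which the bound in (9) is at most $R$. Then $\rho N\sim\ln R$. Letting $R\to\infty$ and then $\rho\to0$ completes the proof. ∎

## V. Exponentially long paths and the incremental gradient algorithm

Throughout this section, $d>g$. The preceding zigzag needs new constraints for every turn. We now generate exponentially many turns by a recursion that reads off the digits of the logarithm of its input. The idea of combining a monotone recursion with widely separated scales comes from [11]. Here a second pass converts the scales into equally spaced values, which makes the turns large enough to contribute length.

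Fix $\ell\ge1$ and an even integer $q\ge2$, and put $M=q^\ell$. For $T>1$, let $\beta_l=(4q)^{l-1}$ and $T_l=T^{\beta_l}$. All minima below are over $j\in\{0,\dots,q-1\}$. Starting from $Y_\ell=t$ and $Z_\ell=1$, define for $l=\ell,\dots,1$

$$Z_{l-1}=\min_j\{T_l^{2j}Z_l+T_l^{-2j-1}Y_l\},\qquad Y_{l-1}=\min_j\{T_l^{2j-1}Z_l+T_l^{-2j}Y_l\}. \tag{10}$$

Starting from $U_0^\pm=Z_0$, define for $l=1,\dots,\ell$

$$U_l^\pm=\min_j\{T_l^{-2j}U_{l-1}^\pm+\nu_l^\pm(j)Z_l\}. \tag{11}$$

Here $\nu_l^\pm(j)=2q^{l-1}j$, with the exception $\nu_1^+(j)=2j+(j\bmod2)$. For an integer $J=\sum_{l=1}^\ell j_lq^{l-1}\in\{0,\dots,M-1\}$ written in base $q$, put $E(J)=4\sum_l\beta_lj_l$. This integer is strictly increasing in $J$.

**Lemma 3.** *Let $t=T^{E(J)+E_0}$ with $E_0\in\{0,\frac12\}$. As $T\to\infty$,*

$$U_\ell^-\to1+2J,\qquad U_\ell^+\to1+2J+(J\bmod2).$$

*Proof.* Put $E_l=E_0+4\sum_{l'\le l}\beta_{l'}j_{l'}$. A geometric sum shows that $0\le E_{l-1}<\beta_l$. We prove by downward induction that $Y_l/Z_l\sim T^{E_l}$, which holds for $l=\ell$.

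Write $i=j_l$ and $T^{E_l}=T_l^{4i+\vartheta}$ with $0\le\vartheta<1$. After division by $Z_l$, the $j$th terms of the two minima in (10) are asymptotic to

$$T_l^{2j}+T_l^{4i+\vartheta-2j-1}\qquad\text{and}\qquad T_l^{2j-1}+T_l^{4i+\vartheta-2j}.$$

For $j=i$, the leading exponents are $2i$ and $2i+\vartheta$. For $j\ne i$, each is strictly larger. Thus $Z_{l-1}/Z_l\sim T_l^{2i}$ and $Y_{l-1}/Z_{l-1}\sim T_l^\vartheta=T^{E_{l-1}}$.

Next we prove by upward induction that $U_l^\pm/Z_l\to\bar U_l^\pm:=1+\sum_{l'\le l}\nu_{l'}^\pm(j_{l'})$. After division by $Z_l$, the $j$th term in (11) is

$$(\bar U_{l-1}^\pm+o(1))\,T_l^{2(i-j)}+\nu_l^\pm(j).$$

It tends to infinity for $j<i$, to $\bar U_l^\pm$ for $j=i$, and to $\nu_l^\pm(j)$ for $j>i$. The last limit is at least $\bar U_l^\pm$, because every increment of $\nu_l^\pm$ is at least $\bar U_{l-1}^\pm$. Indeed, $\bar U_0^\pm=1$, and $\bar U_{l-1}^\pm\le2q^{l-1}$ for $l\ge2$. The claim follows since $Z_\ell=1$ and $J\equiv j_1\pmod2$. ∎

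We now turn the recursion into a projection problem whose path rests for a long time near each of $M$ points.

**Lemma 4.** *Let $n\ge4\ell+1$, $m\ge4q\ell$ and $\rho\in(0,1)$. There exist a projection problem of this size, points $\hat x_0,\dots,\hat x_{M-1}$, and integer intervals $[K_J,K_J']$ such that*

$$\|\hat x_J\|\le2,\qquad\|\hat x_{J+1}-\hat x_J\|\ge\frac1{5\sqrt M},$$

$$K_{J+1}'<K_J,\qquad K_J\ge1/\rho,\qquad K_J'\ge K_J/\rho,$$

*and $F_k(\hat x_J)\le\min F_k+\rho$ for all $k\in[K_J,K_J']$.*

*Proof.* Omit the unused variable $Y_0$. Replace each remaining equation in (10) and (11) by the $q$ inequalities stating that its left side is at most each term of the minimum. Substitute

$$U_\ell^\pm=4M(1-r)\pm2\sqrt M\,v,\qquad z=(r,v). \tag{12}$$

This gives a system $\mathcal S$ of $q(4\ell-1)$ linear inequalities in $z$ and a vector $W$ of $4\ell-2$ other variables, one of which is $t$. The coefficients in (10) and (11) are nonnegative. Hence, in any solution of $\mathcal S$ with $t\le\bar t$, the quantities (12) are at most the outputs of the recursion with input $\bar t$.

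Let $z_J=(r_J,v_J)$ be the point at which (12) takes the limiting values in Lemma 3. Then

$$\tfrac12\le r_J<1,\qquad v_J=\frac{J\bmod2}{4\sqrt M}\le\frac{r_J}{2\sqrt M}.$$

Thus $z_J$ is a nonnegative combination of the vectors $(4M,\mp2\sqrt M)$. By Lemma 3, uniformly over the solutions of $\mathcal S$ with $t\le T^{E(J)+1/2}$, we have $\langle z_J,z-z_J\rangle\ge-o(1)$ as $T\to\infty$. This implies $\|z\|^2\ge\|z_J\|^2-o(1)$.

Let $(\hat z_J,\hat W_J)$ be the solution of $\mathcal S$ given by the recursion with $t=T^{E(J)}$. By Lemma 3, $\hat z_J\to z_J$. Fix $T$ so large that the following hold for every $J$:

1. $\|\hat z_J\|^2\le\frac32$ and $\|\hat z_{J+1}-\hat z_J\|\ge1/(5\sqrt M)$;
2. every solution of $\mathcal S$ with $t\le T^{E(J)+1/2}$ has $\frac12\|z\|^2\ge\frac12\|\hat z_J\|^2-\rho/5$;
3. $T^{-1/4}\le\rho/5$ and $T^{1/(12g)}\ge2/\rho$.

Next fix $\alpha>0$ such that $\frac12\|\alpha\hat W_J\|^2\le\rho/5$ for every $J$. Use the coordinates $x=(z,\alpha W,\zeta)\in\mathbb R^{4\ell+1}$, and put $\hat x_J=(\hat z_J,\alpha\hat W_J,0)$. The constraints are $\mathcal S$ together with

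$$\theta\alpha t\pm\sqrt{1-\theta^2}\,\zeta\le0, \tag{13}$$

where $\theta>0$ will be small. To reach the prescribed $n$ and $m$, add unused variables and repeat inequalities of $\mathcal S$. The point with $z=(1,0)$ and all other coordinates zero is feasible, so $\|x^*\|\le1$.

Put $\sigma_k=2\theta\alpha\gamma_k/m$. The constraints (13) contribute at least $\sigma_kt_+$ to $\gamma_kH_0$, with equality when $\zeta=0$. Let $[K_J,K_J']$ consist of the indices $k$ with

$$T^{-1/3}\le\sigma_kT^{E(J)}\le T^{-1/4}.$$

These intervals are ordered as required. As $\theta\to0$, we have $K_J\to\infty$ and $K_J'/K_J\to T^{1/(12g)}$. On the $J$th interval,

$$F_k(\hat x_J)\le\tfrac12\|\hat z_J\|^2+2\rho/5+\varepsilon_k/4.$$

By (3), $F_k(x_k^*)\le\frac34$. Hence $x_k^*$ is bounded independently of $\theta$, its variable $t$ is at most $1/\sigma_k\le T^{E(J)+1/3}$, and it violates each normalized inequality of $\mathcal S$ by at most $m/\gamma_k$. The system $\mathcal S$ does not depend on $\theta$. Compactness and property 2 therefore show that, for small $\theta$,

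$$\min F_k\ge\tfrac12\|\hat z_J\|^2-2\rho/5$$

throughout the $J$th interval, for every $J$. For small $\theta$, we also have $\varepsilon_k/4\le\rho/5$ on all the intervals, which completes the proof. ∎

Combining Lemma 4 with Proposition 2 determines the dependence on the size of the problem.

**Proposition 4.** *Let $d>g$, $n\ge5$ and $m\ge2n$. The supremum $\mathcal L^*(n,m)$ of $\mathcal L$ over projection problems of this size satisfies*

$$\frac1{12}\Big(\frac mn\Big)^{n/32}\le\mathcal L^*(n,m)\le C\Big(\frac mn\Big)^{2n}.$$

*Proof.* We have $\mathcal N\le(2em/n)^n\le(m/n)^{7n/2}$. The upper bound follows from Proposition 2, since $\sqrt{\mathcal N\ln(2\mathcal N)}\le C\mathcal N^{4/7}$.

For the lower bound, take $\ell=\lfloor(n-1)/4\rfloor$ and $q=2\lfloor m/(8\ell)\rfloor$. Then $\ell\ge n/8$ and $q\ge\max\{2,m/(2n)\}\ge\sqrt{m/n}$. Thus $\sqrt M\ge(m/n)^{n/32}$. In the problem of Lemma 4, strong convexity gives $\|x_{K_J'}^*-\hat x_J\|\le\sqrt{2\rho}$. For small $\rho$,

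$$\mathcal L\ge(M-1)\Big(\frac1{5\sqrt M}-2\sqrt{2\rho}\Big)\ge\frac{\sqrt M}{12}.\qquad∎$$

By (3), these paths stay in the ball of radius $\sqrt{3/2}$. Their extreme coefficients are unavoidable: by Proposition 1(a), a length of order $\sqrt M$ forces $\ln\Gamma$ to have order at least $M$ as $M\to\infty$.

Finally, consider the incremental method of [1],

$$x_{k+1}=x_k-s_k\big[\nabla f(x_k)+\gamma_k\,p_{\delta_k}'(\langle a_{i_k},x_k\rangle-b_{i_k})\,a_{i_k}\big], \tag{14}$$

where $s_k=k^{-s}$ and the indices $i_k$ are independent and uniform. We show that it follows the long path. To exclude motion due to sampling noise, we measure the length of its mean trajectory. The result covers the parameters $s=1$, $g=\frac14$, $d\ge\frac34$ selected in [1].

**Proposition 5.** *Let $d>g$, $2g<s\le1$, $n\ge5$ and $m\ge2n$. There is a projection problem of this size such that, for every initial point, the iterates of (14) satisfy*

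$$\sum_{k\ge1}\|\mathbb Ex_{k+1}-\mathbb Ex_k\|\ge\frac1{12}\Big(\frac mn\Big)^{n/32}.$$

*Proof.* Use Lemma 4 with $\ell$ and $q$ as in the preceding proof. Since $\nabla f(x)=x$, we have $\|x_{k+1}\|\le(1-s_k)\|x_k\|+s_k\gamma_k$. As $s_1=1$, it follows that $\|x_2\|\le1$ and $\|x_k\|\le\gamma_k$ for $k\ge2$. For these $k$, the bracket in (14) has norm at most $2\gamma_k$ and conditional mean $\nabla F_k(x_k)$. By strong convexity, for every fixed $\hat x$,

$$\mathbb E\|x_{k+1}-\hat x\|^2\le(1-s_k)\,\mathbb E\|x_k-\hat x\|^2+s_k\big[2(F_k(\hat x)-\min F_k)+4k^{2g-s}\big]. \tag{15}$$

For $\hat x=x^*$, the bracket in (15) is at most $6$, so $\mathbb E\|x_k-x^*\|^2\le6$ for $k\ge2$. Hence $\mathbb E\|x_{K_J}-\hat x_J\|^2\le30$.

Now apply (15) with $\hat x=\hat x_J$ on $[K_J,K_J']$. Since $\prod_{K_J\le k<K_J'}(1-s_k)\le K_J/K_J'\le\rho$, we obtain

$$\|\mathbb Ex_{K_J'}-\hat x_J\|^2\le\mathbb E\|x_{K_J'}-\hat x_J\|^2\le32\rho+4\rho^{s-2g}.$$

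For small $\rho$, the triangle inequality gives the claim as in Proposition 4. ∎

## VI. Conclusion

We determined the worst-case length of the Huber penalty path for all polynomial schedules $\gamma_k=k^g$, $\delta_k=k^{-d}$. It grows as the square root of the logarithm of the condition number exactly when $\gamma_k\delta_k$ is nonincreasing, and in that range we found the sharp leading constants. When $\gamma_k\delta_k$ increases, the length is polynomial in the condition number, and we found the sharp exponent. For $d>g$, the length is also bounded in terms of the problem size, but it can be exponential in the dimension. The best constant in the exponent of Proposition 4, and its analogue for $d=g$, remain open.
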